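# ON MINIMIZING L-CONVEX FUNCTIONS WITH O(n² log(n + D)) EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest descent for an L-convex function in $n$ variables solves $D+1$ submodular minimization problems, where $D$ is the $\ell_\infty$-distance from the initial point to the output. We compute the same output deterministically with $\mathrm O(n^2\log(n+D))$ function evaluations and $\mathrm O(n^3\log^3 n\,\log(n+D))$ operations of exact real arithmetic. The function must have a minimizer, but its finite values may be arbitrary reals. If it takes the value $+\infty$, one maximal chain of feasible directions at the initial point must be given. For $D\ge n$, the bound on evaluations improves on that of scaled steepest descent, with the best published submodular solver, by a factor of order at least $n$.

**Key words.** discrete optimization, L-convex function, steepest descent algorithm, submodular function, cutting plane method

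**AMS subject classifications.** 90C10, 90C25, 90C27, 68Q25

## 1. Introduction

L-convex functions and their variants, the L$^\natural$-convex functions, extend submodular set functions to the integer lattice [9, 16]. Their minimization in polynomial time goes back to Favati and Tardella [8]. Murota [17, Theorem 3.3] showed that steepest descent with a suitable tie-breaking rule needs at most $\hat K$ iterations, where $\hat K$ is the $\ell_1$-size of the effective domain modulo the all-ones direction. Each iteration minimizes a submodular set function on $n$ elements. With scaling he obtained $\mathrm O(n^2\log K)$ iterations, where $K$ is the corresponding $\ell_\infty$-size.

Kolmogorov and Shioura [13] reduced these two bounds to $\mathrm O(K)$ and $\mathrm O(n\max\{1,\log(K/n)\})$. Without scaling, the number of moves is exactly the $\ell_\infty$-distance $D\le K$ from the initial point to the output; see Murota and Shioura [18]. The scaling bound of [13] is still quoted as the best running time for the problem [20]. The subproblem, however, has become cheaper. Ene and Nguyen [7] minimize a real-valued submodular function with $\mathrm O(n^2\log n)$ evaluations and, using randomization, $n^3\log^{\mathrm O(1)}n$ further operations. Together, [7] and [13] minimize an L-convex function with

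$$\mathrm O\bigl(n^3\log n\,\max\{1,\log(K/n)\}\bigr) \tag{1.1}$$

evaluations, and the bound on further operations has degree four in $n$.

One can also apply a cutting plane method [12, 14, 19] to the convex extension, a subgradient of which costs $n+1$ evaluations. Used directly, this gives bounds that depend on the function values. Lattice-based dimension reduction removes that dependence. Jiang's algorithms [11] lead to $\mathrm O(n^3\log\log n/\log n+n^2\log K)$ evaluations in polynomial time, and to $\mathrm O(n^2\log(nK))$ evaluations in exponential time. Zhang, Zheng, and Lavaei [21] use dimension reduction for noisy discrete convex problems.

We show that the output of steepest descent can be computed deterministically with $\mathrm O(n^2\log(n+D))$ evaluations and $\mathrm O(n^3\log^3n\,\log(n+D))$ further operations (Theorem 3.4). We assume that a minimizer exists and that a maximal chain of feasible directions at the initial point is known. For a finite-valued function, any ordering of the variables provides this chain. Thus (1.1) is improved by a factor of order at least $n$, and the evaluation bound of Jiang's exponential algorithm is attained with a nearly cubic number of operations. When $D$ is polynomial in $n$, our bound on evaluations for the whole descent equals the bound of [7] for one step.

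The main observation concerns query points whose coordinate differences are not close to integers. Such a point yields a cut whose depth does not depend on the function values (Lemma 2.2). An ellipsoid around the minimizer either determines a coordinate difference of the minimizer exactly, or it contains such a point near its center (Lemma 2.4). As in [7], a single cutting plane process runs through all contractions of variables. There the contractions come from implications extracted from dual certificates; here they are read off the ellipsoid by rounding.

We use the following notation. The set $V$ has $n\ge2$ elements. For $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, the set of points of finite value is $\operatorname{dom}g$. The characteristic vector of $X\subseteq V$ is $\chi_X$, and $\chi_u=\chi_{\{u\}}$, $\mathbf 1=\chi_V$. We adjoin an element $0$, put $V_0=V\cup\{0\}$, and agree that $\chi_0=\mathbf 0$ and $x(0)=0$ for all $x\in\mathbf R^V$. For a positive definite matrix $M$, put $\|x\|_M=(x^\top Mx)^{1/2}$. An *operation* is an exact arithmetic operation, square root, comparison, or rounding to an integer. Only numbers of magnitude polynomial in $n$ and in the radius of the current search box are rounded.

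## 2. L$^\natural$-convex function minimization in a box

A function $g$ with $\operatorname{dom}g\ne\emptyset$ is *L-convex* if

$$g(p)+g(q)\ge g(p\vee q)+g(p\wedge q),\qquad g(p+\mathbf 1)=g(p)+r\qquad(p,q\in\mathbf Z^V)$$

for a constant $r$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. We take $r=0$, as is necessary for a minimizer to exist. A function $g$ is *L$^\natural$-convex* if $\tilde g(p_0,p)=g(p-p_0\mathbf 1)$ is L-convex.

Every L-convex function is L$^\natural$-convex. It is immediate from the definition that the following preserve L$^\natural$-convexity, provided the domain stays nonempty:

- restriction to a box;
- a substitution $p=p'+\alpha q$ with $p'\in\mathbf Z^V$ and a positive integer $\alpha$;
- setting a variable equal to an integer, or to another variable plus an integer.

The convex extension of an L$^\natural$-convex function is affine on each simplex of the standard triangulation that has its vertices in the domain. We use this fact in the following form.

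**Lemma 2.1** (see [16, section 7.7]). *Let $g$ be L$^\natural$-convex and let $v_1,\dots,v_n$ be an ordering of $V$. Suppose that $p_0$ and $p_j=p_{j-1}+\chi_{v_j}$ $(1\le j\le n)$ belong to $\operatorname{dom}g$, and put $b(v_j)=g(p_j)-g(p_{j-1})$. Then $g(q)\ge g(p_j)+\langle b,q-p_j\rangle$ for all $q\in\mathbf Z^V$ and $0\le j\le n$.*

Throughout this section, $g$ is L$^\natural$-convex and $\operatorname{dom}g\subseteq[-K,K]^V$ for a given integer $K\ge1$. The minimizers are closed under $\wedge$, and we seek the smallest one, denoted by $z$.

Besides evaluations, we allow *separation calls* for the moment. Given an integer vector $p\notin\operatorname{dom}g$, such a call returns $u,v\in V_0$ with

$$p(u)-p(v)>q(u)-q(v)\qquad(\forall q\in\operatorname{dom}g).$$

These calls will be replaced by evaluations in section 3.

The algorithm keeps a set $U$ of *representatives*, with $0\in U\subseteq V_0$. For every $v\in V_0$ it knows an element $\pi(v)\in U$ and an integer $\beta(v)$ such that

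$$z(v)=z(\pi(v))+\beta(v). \tag{2.1}$$

Here $\pi(u)=u$ and $\beta(u)=0$ for $u\in U$. When $U=\{0\}$, the vector $z$ is known. For $\eta>0$, call $y\in\mathbf R^V$ *$\eta$-generic* if $y(u)-y(v)$ has distance at least $\eta$ from $\mathbf Z$ for all distinct $u,v\in U$.

**Lemma 2.2.** *Suppose that $U\ne\{0\}$ and that $y$ is $\eta$-generic. With at most $n+1$ evaluations, at most one separation call, and $\mathrm O(n^2)$ operations, we can find $b\in\mathbf R^V$ such that*

$$\|b\|_\infty=1,\qquad \langle b,y-z\rangle\ge\eta .$$

*Proof.* Write $U\setminus\{0\}=\{u_1,\dots,u_k\}$, ordered so that the fractional parts $\theta_j$ of $y(u_j)$ decrease. Put $\theta_0=1$, $\theta_{k+1}=0$, and $\lambda_j=\theta_j-\theta_{j+1}$ for $0\le j\le k$. Then $\lambda_j\ge\eta$ and $\sum_j\lambda_j=1$. Define

$$p_0(v)=\lfloor y(\pi(v))\rfloor+\beta(v),\qquad p_j=p_{j-1}+\chi_{\pi^{-1}(u_j)}\quad(1\le j\le k).$$

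The vectors $y$ and $\sum_j\lambda_jp_j$ agree on $U$. Hence every $b$ supported on $U\setminus\{0\}$ satisfies

$$\langle b,y-z\rangle=\sum_{j=0}^k\lambda_j\langle b,p_j-z\rangle .$$

It therefore suffices to find such a $b$, with $\|b\|_\infty=1$, for which all the numbers $\langle b,p_j-z\rangle$ are nonnegative and one is at least $1$. Evaluate $g$ at $p_0,\dots,p_k$.

Suppose first that some $p_j\notin\operatorname{dom}g$. A separation call gives $u,v$ with $(p_j-z)(u)-(p_j-z)(v)\ge1$. By (2.1), this remains true when $u,v$ are replaced by their representatives. Take $b=\chi_{\pi(u)}-\chi_{\pi(v)}$, so that $\langle b,p_j-z\rangle\ge1$. Each $p_i-p_j$ is a $0/1$ vector or the negative of one. Thus $|\langle b,p_i-p_j\rangle|\le1$, and $\langle b,p_i-z\rangle\ge0$ for all $i$.

Suppose next that all values are finite. Put $b'(u_j)=g(p_j)-g(p_{j-1})$, and let $b'$ vanish elsewhere. Apply Lemma 2.1 to the function of $k$ variables obtained from $g$ by the substitution $p(v)=p(\pi(v))+\beta(v)$. By (2.1),

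$$\langle b',p_j-z\rangle\ge g(p_j)-g(z)\ge0\qquad(0\le j\le k).$$

Each nonzero entry of $b'$ is a difference of two of the nonnegative numbers $g(p_j)-g(z)$, so the largest of these is at least $\|b'\|_\infty$. If $b'\neq\mathbf 0$, take $b=b'/\|b'\|_\infty$. If $b'=\mathbf 0$, then $p_0$ is a minimizer, so $z\le p_0$, and we take $b=\chi_{u_1}$. $\square$

We next look for a generic point in an ellipsoid. A random choice would serve, but the following two lemmas find one deterministically with a nearly quadratic number of operations. The first uses the method of conditional expectations.

**Lemma 2.3.** *Given nonzero $w_1,\dots,w_N\in\mathbf R^d$, we can find, with $\mathrm O(Nd\log(2N))$ operations, a vector $c\in\mathbf Z^d$ such that $\|c\|_\infty\le(2N)^{13}$ and $|\langle c,w_i\rangle|\ge\|w_i\|_2$ for all $i$.*

*Proof.* Normalize so that $\|w_i\|_2=1$, and put $\Phi(c)=\sum_i(6+\langle c,w_i\rangle^2)^{-1}$. Let $\varepsilon$ be uniform on $\{-1,1\}^d$. For a fixed $i$, write

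$$t=3\langle c,w_i\rangle,\quad Y=\langle\varepsilon,w_i\rangle,\quad P=6+t^2,\quad \Delta=2tY+Y^2 .$$

Since $P+\Delta\ge6$, the $i$th term of $\Phi(3c+\varepsilon)$ satisfies

$$\frac1{P+\Delta}=\frac1P-\frac{\Delta}{P^2}+\frac{\Delta^2}{P^2(P+\Delta)}\le\frac1P-\frac\Delta{P^2}+\frac{\Delta^2}{6P^2}. \tag{2.2}$$

We have $\mathbf E\Delta=1$ and $\mathbf E\Delta^2\le4t^2+3$. The expectation of the right-hand side is therefore at most

$$\frac{11/2+5t^2/3}{(6+t^2)^2}\le\frac{11}{12}\cdot\frac1{6+t^2/9}.$$

The last inequality follows by clearing denominators and comparing coefficients.

The right-hand side of (2.2) is a polynomial of degree four in $Y$. Given an initial segment of $\varepsilon$, its conditional expectation can be computed with $\mathrm O(1)$ operations from the fixed part of $Y$ and the sums of $w_i(j)^2$ and $w_i(j)^4$ over the remaining coordinates. Fix the signs one at a time without increasing the sum of these conditional expectations over $i$. In $\mathrm O(Nd)$ operations this gives an $\varepsilon$ with $\Phi(3c+\varepsilon)\le\frac{11}{12}\Phi(c)$.

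Start from $c=\mathbf 0$ and make this replacement $k=\lceil\log_{12/11}(7N/6)\rceil$ times. Then $\Phi(c)\le1/7$, which forces $|\langle c,w_i\rangle|\ge1$ for all $i$. Since $(12/11)^{13}>3$, we also have $\|c\|_\infty\le3^k/2\le(2N)^{13}$. $\square$

**Lemma 2.4.** *Let $x\in\mathbf R^V$, $R,\Lambda\ge1$, and $U\neq\{0\}$. Let $M$ be a given positive definite matrix with eigenvalues at most $\Lambda$, such that $\|\chi_u-\chi_v\|_M\ge1/(2R)$ for all distinct $u,v\in U$. With $\mathrm O(n^2\log^2n)$ operations we can find an $\eta$-generic $y$ such that*

$$\|y-x\|_{M^{-1}}\le1,\qquad 1/\eta\le n^{\mathrm O(1)}R^2\Lambda .$$

*Proof.* Put $w_u=M\chi_u$ and $\sigma=1/(6R^2)$. For distinct $u,v\in U$, the Cauchy–Schwarz inequality gives $\|w_u-w_v\|_2\ge\|\chi_u-\chi_v\|_M^2/\sqrt2\ge\sigma$.

We refine a partition of $U$, starting from a single block. In round $\ell$, pair off the elements of each block, leaving at most one per block unpaired. Apply Lemma 2.3 to the differences $w_u-w_v$ of all these pairs, of which there are at most $n$, and call the result $c_\ell$. Sort each block by $\langle c_\ell,w_u\rangle$ and split it at every gap of length at least $\sigma/n$. The values of two partners differ by at least $\sigma$, and at most $n$ gaps lie between them, so they are separated. A block of size $s$ thus splits into blocks of size at most $\lceil s/2\rceil$. After $\mathrm O(\log n)$ rounds only singletons remain.

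Consequently, for all distinct $u,v\in U$, the vector $(\langle c_\ell,w_u-w_v\rangle)_\ell$ has norm at least $\sigma/n$. There are at most $n^2$ unordered pairs, and these vectors have dimension $\mathrm O(\log n)$. Applying Lemma 2.3 to them yields an integer combination $c$ of the $c_\ell$ such that $\|c\|_1\le n^{\mathrm O(1)}$ and

$$|(Mc)(u)-(Mc)(v)|\ge\sigma/n\qquad(u,v\in U,\ u\ne v).$$

Put $Q=4\Lambda\|c\|_1$, $\xi=Mc/Q$, and $\eta=\sigma/(3n^3Q)$. Then $\|\xi\|_{M^{-1}}\le1$ and $\|\xi\|_\infty\le1/4$.

Consider the points $y_j=x+(j/n^2)\xi$ for $0\le j\le n^2$. For a fixed pair $u,v$, the numbers $y_j(u)-y_j(v)$ form an arithmetic progression with spacing at least $3\eta$ and total length at most $1/2$. At most one term is closer than $\eta$ to an integer, and its index is found with $\mathrm O(1)$ operations. As there are more points than pairs, some $y_j$ is $\eta$-generic. The applications of Lemma 2.3 dominate the cost. $\square$

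The ellipsoids will come from a variant of the analytic center method of Atkinson and Vaidya [1]. The deletion of distant cuts of small leverage, and the counting of the surviving cuts by a determinant, are their ideas. Cutting plane methods with the iteration count that we need are known [12, 14, 19, 22]. We give a full analysis because we query away from the center and need the matrix of the ellipsoid explicitly.

Put $\delta=1/100$ and $\mu=1/(nK^2)$. The algorithm keeps a point $x$ and affine functions $s_i$ $(i\in I)$, called *cuts*, with gradients $a_i$. It also keeps positive numbers $\bar s_i$ satisfying

$$1.01^{-1}\le s_i(x)/\bar s_i\le1.01\qquad(i\in I). \tag{2.3}$$

The following symbols always refer to the current data:

$$F(w)=\frac\mu2\|w\|_2^2-\sum_{i\in I}\ln s_i(w),\qquad H=\mu\,\mathrm{Id}+\sum_{i\in I}\frac{a_ia_i^\top}{\bar s_i^{\,2}},$$

$$M=H^{-1},\qquad m=|I|,\qquad R=3m+2 .$$

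**Cutting plane algorithm for an L$^\natural$-convex function $g$.**

- **S0:** Set $x:=\mathbf 0$, $I:=\emptyset$, and $U:=V_0$.
- **S1:** While there are distinct $u,v\in U$ with $u\ne0$ and $R\|\chi_u-\chi_v\|_M<1/2$, take the integer nearest to $x(u)-x(v)$ as the value of $z(u)-z(v)$, remove $u$ from $U$, and update $\pi,\beta$ accordingly. If $U=\{0\}$, output $\beta$ and stop.
- **S2:** If some $i\in I$ has $s_i(x)\ge2$ and $\|a_i\|_M\le\delta s_i(x)$, delete one such cut and go to S4.
- **S3:** Find $y$ by Lemma 2.4 with $\Lambda=1/\mu$, and then $b$ by Lemma 2.2. Add the cut $s_i(w)=1+\langle a_i,w-x\rangle$ with $a_i=-\delta b/\|b\|_M$ and $\bar s_i=1$.
- **S4:** Set $x:=x-M\nabla F(x)$. Reset $\bar s_i:=s_i(x)$ for enough indices to restore (2.3), and go to S1.

The indices to be reset in S4 are specified in the proof of Theorem 2.7. The next two lemmas hold for any choice.

**Lemma 2.5.** *The algorithm is well defined and maintains (2.1). At the start of every iteration,*

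$$\|\nabla F(x)\|_M\le\delta,\qquad s_i(z)\ge1-\delta\quad(i\in I),\qquad \|z-x\|_H\le R. \tag{2.4}$$

*The step $h=-M\nabla F(x)$ in S4 satisfies*

$$\|h\|_H\le2.01\delta,\qquad \sum_{i\in I}\Bigl(\frac{s_i(x+h)}{s_i(x)}-1\Bigr)^2\le(3\delta)^2. \tag{2.5}$$

*Proof.* We use induction. The first two assertions of (2.4) hold initially, and we begin by showing that they imply the third. Put $d=z-x$ and $r_i=s_i(z)/s_i(x)>0$. Then

$$-\delta\|d\|_H\le\langle\nabla F(x),d\rangle=\mu\langle x,d\rangle-\sum_i(r_i-1).$$

Since $2\langle x,d\rangle\le\|z\|_2^2-\|d\|_2^2$ and $\mu\|z\|_2^2\le1$, it follows that

$$\sum_ir_i+\frac\mu2\|d\|_2^2\le m+\frac12+\delta\|d\|_H .$$

Using (2.3), $|r_i-1|\le r_i+1$, and $\sqrt\mu\|d\|_2\le\frac12+\frac\mu2\|d\|_2^2$, we get

$$\|d\|_H\le\sqrt\mu\|d\|_2+1.01\sum_i|r_i-1|\le1.01\,(2m+1+\delta\|d\|_H).$$

Hence $\|d\|_H\le R$.

In particular $|d(u)-d(v)|\le R\|\chi_u-\chi_v\|_M$, so the rounding in S1 is correct. If the algorithm continues after S1, the hypothesis of Lemma 2.4 holds. In S3 we have $\langle b,x-z\rangle\ge\langle b,x-y\rangle\ge-\|b\|_M$, so the new cut satisfies $s_i(z)\ge1-\delta$.

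Adding or deleting a cut changes $\nabla F(x)$ by $\pm a_i/s_i(x)$, whose norm in the old matrix $M$ is at most $\delta$. An addition increases $H$ in the semidefinite order. After a deletion, the new $H$ is at least $1-(1.01\delta)^2$ times the old one. On entering S4 we therefore have $\|h\|_H=\|\nabla F(x)\|_M\le2.01\delta$. With (2.3), this proves (2.5) and shows that $s_i(x+h)>0$.

Since $\nabla F(x)=-Hh$, direct computation gives

$$\nabla F(x+h)=\sum_ie_i\,\frac{a_i\langle a_i,h\rangle}{\bar s_i^{\,2}},\qquad e_i=\frac{\bar s_i^{\,2}}{s_i(x)s_i(x+h)}-1 .$$

Here $|e_i|\le0.06$ by (2.3) and (2.5). Thus $\langle\nabla F(x+h),w\rangle\le0.06\|h\|_H\|w\|_H$ for every $w$, and $\|\nabla F(x+h)\|_M\le0.13\delta$. The resets change each $\bar s_i$, and hence this norm, by a factor of at most $1.06$. The first assertion of (2.4) is restored. $\square$

**Lemma 2.6.** *The algorithm stops after $\mathrm O(n\log(nK))$ iterations.*

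*Proof.* Consider the start of an iteration at which $A\ge1$ cuts have been added and $B\le A$ have been deleted, so that $m=A-B$.

We first bound $B$. Initially $F(x)=0$. An addition leaves $F(x)$ unchanged, and a deletion raises it by at least $\ln2$. By convexity, S4 lowers it by at most $\|h\|_H^2\le(2.01\delta)^2$. Therefore $F(x)\ge B\ln2-9\delta^2A$. On the other hand, convexity and (2.4) give

$$F(x)\le F(z)+\delta R\le\tfrac12+2\delta m+\delta(3m+2)\le1+5\delta A.$$

It follows that $B\le2+A/10$, that is,

$$m\ge0.9A-2. \tag{2.6}$$

Next we bound the gradients $a_i$; this is where genericity is used. When a cut is created,

$$\eta\le\langle b,y-z\rangle\le\|b\|_M\|y-z\|_H\le(R+1)\|b\|_M .$$

At that time $R\le3A+2$ and $\|b\|_2\le\sqrt n$. The bound on $1/\eta$ in Lemma 2.4 now gives

$$\|a_i\|_2\le(nKA)^{\mathrm O(1)}\qquad(i\in I). \tag{2.7}$$

Finally we bound $m$. Call an iteration *adding* if it executes S3. Let $x_t,H_t,M_t$ be the data at the start of iteration $t$. For $i\in I$, let $\kappa_i\ge1$ be the largest value of $s_i(x_t)$ over the adding iterations so far, beginning with the one that created $i$. If $\kappa_i\ge2$, let $t_i$ be one of these iterations that attains the maximum. Otherwise let $t_i$ be the iteration that created $i$. In both cases

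$$\|a_i\|_{M_{t_i}}\ge\delta\kappa_i/2 .$$

In the first case this holds because S2 found nothing to delete, and in the second because $\|a_i\|_{M_{t_i}}=\delta$.

Number the cuts in $I$ as $1,\dots,m$ in nondecreasing order of $t_i$. Among cuts with the same $t_i$, place last the one created in that iteration, if there is one. Put

$$G_i=\mu\,\mathrm{Id}+\sum_{j\le i}a_ja_j^\top/\kappa_j^2 .$$

Every cut $j<i$ was present at the start of iteration $t_i$, with $\bar s_j\le1.01\kappa_j$. Hence $H_{t_i}\succeq1.01^{-2}G_{i-1}$, and

$$\frac{\det G_i}{\det G_{i-1}}=1+\frac{a_i^\top G_{i-1}^{-1}a_i}{\kappa_i^2}\ge1+\frac{\delta^2}5 .$$

By (2.7), all eigenvalues of $G_m/\mu$ are at most $(nKA)^{\mathrm O(1)}$. Thus $m=\mathrm O(n\log(nKA))$. With (2.6) we obtain $A=\mathrm O(n\log(nKA))$, and hence $A=\mathrm O(n\log(nK))$. The number of completed iterations is $A+B\le2A$. $\square$

**Theorem 2.7.** *Let $g$ be an L$^\natural$-convex function with $\operatorname{dom}g\subseteq[-K,K]^V$, given by evaluations and separation calls, and put $T=n\log(nK)$. Its smallest minimizer can be found deterministically with $\mathrm O(nT)$ evaluations, $\mathrm O(T)$ separation calls, and $\mathrm O(T^3\log T)$ operations.*

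*Proof.* By Lemmas 2.2, 2.5, and 2.6, only the operation count remains. We maintain $M$ and the numbers $\|a_i\|_M^2$ explicitly. Apart from the resets in S4, an iteration then costs $\mathrm O(T^2)$ operations. This includes Lemma 2.4 and the rank-one update for an added or deleted cut.

For the resets we use the dyadic schedule from fast interior point methods [2, 5, 15]. Fix $L=\mathrm O(\log T)$ such that $2^{L-1}$ exceeds the iteration bound of Lemma 2.6. Let $s_i^t$ be the value of $s_i(x)$ after iteration $t$, with $s_i^t=1$ if cut $i$ has not yet been created. At the end of iteration $t$, for each $\ell\geq0$ such that $2^\ell$ divides $t$, reset every $i\in I$ for which $s_i^t$ and $s_i^{t-2^\ell}$ differ by a factor greater than $1+1/(300L)$.

The iterations since $\bar s_i$ was last set can be partitioned into at most $2L$ dyadic intervals, none of which caused a reset of $i$. Since $(1+1/(300L))^{2L}<1.01$, condition (2.3) holds.

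By (2.5) and the triangle inequality, the vector $(\ln s_i^t-\ln s_i^{t-2^\ell})_{i\in I}$ has Euclidean norm $\mathrm O(2^\ell)$. If $2^\ell$ is the largest power of two dividing $t$, iteration $t$ therefore resets $q=\mathrm O(\min\{T,4^\ell L^2\})$ indices. These resets change $H$ to $H+CEC^\top$, where $C$ has $q$ columns and $E$ is diagonal. The new inverse is

$$M-MC\,(\mathrm{Id}+EC^\top MC)^{-1}EC^\top M .$$

Matrices of order $q$ can be multiplied and inverted with $\mathrm O(q^{2.4})$ operations [3, 6]. Working in blocks of order $q$, we update $M$ and all $\|a_i\|_M^2$ with $\mathrm O(T^2q^{0.4})$ operations. The total cost of the resets is thus

$$\sum_{\ell\ge0}\mathrm O\bigl(T2^{-\ell}\cdot T^2(4^\ell L^2)^{0.4}\bigr)=\mathrm O(T^3L^{0.8}).\qquad\square$$

## 3. L-convex function minimization

Now let $g$ be an L-convex function that has a minimizer, and let $p^\circ\in\operatorname{dom}g$. Denote by $p^*$ the smallest minimizer with $p^*\ge p^\circ$, and put

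$$D=\|p^*-p^\circ\|_\infty .$$

The steepest descent algorithm of [17] repeatedly replaces $p$ by $p+\chi_X$, where $X$ is the smallest set minimizing $g(p+\chi_X)$. Started at $p^\circ$, it outputs $p^*$ [17, Lemma 3.2]. We shall compute $p^*$ from evaluations alone, without knowing $D$.

Some information on the domain is indispensable. For a nonempty proper subset $S$ of $V$, let $g$ be $0$ on $\mathbf Z\mathbf 1$, $-1$ on $\chi_S+\mathbf Z\mathbf 1$, and $+\infty$ elsewhere. This function is L-convex, and an evaluation tests at most one candidate for $S$. So even the first step of steepest descent from $\mathbf 0$ takes exponentially many evaluations if nothing more is known.

We therefore assume that we are given a *feasible chain at $p^\circ$*, by which we mean a maximal chain $\emptyset=X_0\subset X_1\subset\dots\subset X_l=V$ in the family

$$\{X\subseteq V\mid p^\circ+\chi_X\in\operatorname{dom}g\}.$$

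Nothing is assumed about other points. If $g$ is finite-valued, the initial segments of any ordering of $V$ form a feasible chain.

We need three known facts. The last is the proximity theorem of Iwata and Shigeno [10].

**Lemma 3.1** (see [16, Chapters 5 and 7]).

(i) *For an L-convex $g$, put $\gamma(u,v)=\sup\{p(u)-p(v)\mid p\in\operatorname{dom}g\}$. An integer vector $p$ belongs to $\operatorname{dom}g$ if and only if $p(u)-p(v)\le\gamma(u,v)$ for all $u,v\in V$.*

(ii) *For an L-convex $g$ with $r=0$, a point $p\in\operatorname{dom}g$ is a minimizer if $g(p)\le g(p+\chi_X)$ for all $X\subseteq V$.*

(iii) *Let $f$ be L$^\natural$-convex and let $\alpha$ be a positive integer. If $p\in\operatorname{dom}f$ satisfies $f(p)\le f(p\pm\alpha\chi_X)$ for all $X\subseteq V$, then $f$ has a minimizer within $\ell_\infty$-distance $n(\alpha-1)$ of $p$.*

After a translation we may assume that $p^\circ=\mathbf 0$. Then $\gamma\ge0$.

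**Lemma 3.2.** *Suppose that a feasible chain at $\mathbf 0$ is given. For an integer vector $p\in[0,K]^V\setminus\operatorname{dom}g$, we can find a pair $(u,v)$ with $p(u)-p(v)>\gamma(u,v)$, together with the value $\gamma(u,v)$, using $\mathrm O(n+\log K)$ evaluations and $\mathrm O(n(n+\log K))$ operations.*

*Proof.* Every $q\in\operatorname{dom}g$ is constant on each block $X_j\setminus X_{j-1}$. Indeed, for an integer $t$ and $X=\{v\mid q(v)>t\}$, the vector $\chi_X=((q-t\mathbf 1)\vee\mathbf 0)\wedge\mathbf 1$ lies in $\operatorname{dom}g$. If $X$ split the block, then $(X\cap X_j)\cup X_{j-1}$ would refine the chain.

If $p$ is not constant on a block, we thus have a violated pair with $\gamma(u,v)=0$. Otherwise treat each block as one element, and number these elements in the order of the chain. Since $\chi_{X_j}\in\operatorname{dom}g$, we then have $\gamma(u,v)\ge1$ whenever $u<v$.

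By binary search on the vectors $p\wedge k\mathbf 1$ for $0\le k\le K$, find $k$ such that

$$q=p\wedge k\mathbf 1\in\operatorname{dom}g,\qquad q+\chi_S\notin\operatorname{dom}g,\qquad\text{where } S=\{v\mid p(v)>k\}.$$

Call a pair $(u,v)$ of distinct elements *tight* if $q(u)-q(v)=\gamma(u,v)$. Call a set $X$ *closed* if no tight pair leaves it, that is, none has $u\in X$ and $v\notin X$. By Lemma 3.1(i), $X$ is closed exactly when $q+\chi_X\in\operatorname{dom}g$, which one evaluation decides.

Sort the elements in increasing lexicographic order of $(q(v),v)$, and let $Y_j$ consist of the first $j$ elements. A tight pair $(u,v)$ has either $q(u)>q(v)$, or $q(u)=q(v)$ and $u>v$. So $v$ precedes $u$, and every $Y_j$ is closed.

Since $S$ is not closed, there is a least $j$ for which $X=S\cap Y_j$ is not closed. Let $u$ be the $j$th element. Then $u\in S$, and every tight pair leaving $X$ starts at $u$, because $X\setminus\{u\}$ is closed. Next take the least $i$ for which $X\cup Y_i$ is closed. We have $1\le i\le j$. Let $v$ be the $i$th element.

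Some tight pair leaves $X\cup Y_{i-1}$. It must end at $v$. It cannot start in the closed set $Y_{i-1}$, so it leaves $X$ and starts at $u$. Thus $(u,v)$ is tight. Moreover, $v\in Y_j\setminus X$ implies $v\notin S$. Hence

$$p(u)-p(v)>q(u)-q(v)=\gamma(u,v).$$

The indices $j$ and $i$ are found with $\mathrm O(n)$ evaluations, and forming each query point takes $\mathrm O(n)$ operations. $\square$

To make the operation count linear in $\log D$, we scale by factors of $n$. For $k\ge1$, let $g_k$ be the restriction of $g$ to $[0,n^k]^V$. It is L$^\natural$-convex.

**Scaling algorithm for an L-convex function $g$.**

- **S0:** Set $k:=1$.
- **S1:** Set $p:=\mathbf 0$ and $\alpha:=n^{k-1}$.
- **S2:** By Theorem 2.7, find the smallest minimizer $q$ of $g_k(p+\alpha q)$ over the integer vectors in $[-n^2,n^2]^V$. Set $p:=p+\alpha q$.
- **S3:** If $\alpha>1$, set $\alpha:=\alpha/n$ and go to S2.
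- **S4:** If $\|p\|_\infty<n^k$, output $p$ and stop. Otherwise set $k:=2k$ and go to S1.

**Lemma 3.3.** *The scaling algorithm outputs $p^*$. It executes S2 $\mathrm O(\log(n+D)/\log n)$ times, and $n^k\le\max\{n,D^2\}$ throughout.*

*Proof.* Fix $k$, and let $p_\alpha$ be the smallest minimizer of $g_k$ on $\alpha\mathbf Z^V$. We claim that S2 produces $p_\alpha$. This is clear for $\alpha=n^{k-1}$, since the search box covers all candidates.

For smaller $\alpha$, consider the L$^\natural$-convex function $f(q)=g_k(\alpha q)+\varepsilon\langle\mathbf 1,q\rangle$. Its domain is finite. For sufficiently small $\varepsilon>0$, its unique minimizer is $p_\alpha/\alpha$, and its minimizer on $n\mathbf Z^V$ is $p_{n\alpha}/\alpha$. Lemma 3.1(iii), with scaling factor $n$, gives $\|p_\alpha-p_{n\alpha}\|_\infty\le n(n-1)\alpha$. The claim follows by induction.

In S4, therefore, $p$ is the smallest minimizer of $g_k$. If $\|p\|_\infty<n^k$, all the points $p+\chi_X$ lie in the box, and $p$ minimizes $g$ by Lemma 3.1(ii). Then $\mathbf 0\le p^*\le p$, so $p^*$ lies in the box and $p=p^*$. Conversely, if $n^k>D$, then $p=p^*$ and the algorithm stops. The last value of $k$ thus satisfies $k=1$ or $n^{k/2}\le D$, and S2 is executed fewer than $2k$ times in all. $\square$

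We arrive at the main result.

**Theorem 3.4.** *Let $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be an L-convex function that has a minimizer and is given by an evaluation oracle. Suppose that $p^\circ\in\operatorname{dom}g$ and a feasible chain at $p^\circ$ are given. Then the smallest minimizer $p^*\ge p^\circ$ can be found deterministically with*

$$\mathrm O\bigl(n^2\log(n+D)\bigr)\ \text{evaluations}\quad\text{and}\quad\mathrm O\bigl(n^3\log^3n\,\log(n+D)\bigr)\ \text{operations},$$

*where $D=\|p^*-p^\circ\|_\infty$ need not be known in advance.*

*Proof.* By Theorem 2.7 with $K=n^2$, one execution of S2 takes $\mathrm O(n^2\log n)$ evaluations, $\mathrm O(n\log n)$ separation calls, and $\mathrm O(n^3\log^4n)$ operations. Lemma 3.3 then gives the stated bounds, except for the cost of $N=\mathrm O(n\log(n+D))$ separation calls.

Consider a call at a vector $q$. If $q\notin[-n^2,n^2]^V$ or $p+\alpha q\notin[0,n^k]^V$, a pair of the form $(v,0)$ or $(0,v)$ answers it. Otherwise $p'=p+\alpha q\notin\operatorname{dom}g$, and any pair with $p'(u)-p'(v)>\gamma(u,v)$ answers it.

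We store all values $\gamma(u,v)$ found so far and check them first, using $\mathrm O(n^2)$ operations. Lemma 3.2 is invoked only if none of the stored inequalities is violated, and it then finds a new pair. It is therefore invoked at most $\min\{N,n^2\}$ times. Since $\log n^k=\mathrm O(\log(n+D))$, these invocations use

$$\mathrm O\bigl(Nn+n^2\log(n+D)\bigr)=\mathrm O\bigl(n^2\log(n+D)\bigr)$$

evaluations. All separation calls together take $\mathrm O(n^3\log(n+D))$ operations. $\square$

For an L$^\natural$-convex function $g$ that has a minimizer, the theorem applies to $\tilde g$, given a feasible chain at $(0,p^\circ)$. If $g$ has a minimizer $p$ with $\|p-p^\circ\|_\infty=d$, then $(d,p+d\mathbf 1)\geq(0,p^\circ)$ minimizes $\tilde g$. Hence $D\le2d$.

## 4. Discussion

**4.1. Evaluations along chains.** A *chain query* specifies $p\in\mathbf Z^V$ and an ordering of $V$, and it receives $g(p+\chi_X)$ for all initial segments $X$. This is how a subgradient of the convex extension is normally obtained. The points evaluated in Lemma 2.2 lie on one chain. When the domain is the box $[0,K]^V$, separation needs no evaluations, so Theorem 2.7 uses $\mathrm O(n\log(nK))$ chain queries.

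For $K\ge n$, this number is optimal among deterministic algorithms up to a factor $\mathrm O(\log(n\log K))$, as the next proposition shows. For set functions, a lower bound of $\Omega(n)$ subgradient queries is proved in [4].

**Proposition 4.1.** *Suppose that a deterministic algorithm minimizes every L$^\natural$-convex function with domain $\{0,\dots,K\}^V$ using at most $N$ chain queries. Then*

$$N\log\bigl(16(n+1)N^2\bigr)\ge n\log(K+1).$$

*Proof.* For $z$ and $p$ in the box, put $h_z(p)=\max_{v\in V_0}(z(v)-p(v))$. For a strictly increasing $\theta:\{0,\dots,K\}\to\mathbf Z$ with $\theta(0)=n$, define

$$g(p)=2^{\theta(h_z(p))}+\langle\mathbf 1,p\rangle$$

on the box. The sequence $2^{\theta(h)}$ is convex, and its increments exceed $n$. Up to an affine function, $g$ is therefore a nonnegative combination of the functions $\max\{0,\max_{v\in V}(z(v)-j-p(v))\}$ with $j\ge0$. These are L$^\natural$-convex, because the maximum of the coordinates of a vector is submodular. So $g$ is L$^\natural$-convex. Since $p\ge z-h_z(p)\mathbf 1$, its unique minimizer is $z$.

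Along the part of a chain that lies in the box, $h_z$ is constant except for at most one drop. Record its first and last values. An adversary keeps a set $Z$ of candidates $z$ that agree on the positions of all drops so far, and on the relative order, with ties, of $0$ and all recorded values. A query splits $Z$ into at most $(n+1)(4N)^2$ classes, and the adversary keeps a largest one.

To answer the queries, the adversary assigns exponents to the recorded values. It starts with exponent $n$ for the value $0$ and with an upper sentinel $n+4^NK$. Each new distinct value receives the midpoint of the exponents of its neighbors in the order. There are at most $2N$ insertions, so the exponents are integers at least $K$ apart. For every $z\in Z$ they thus extend to an admissible $\theta$ that is consistent with all answers.

The algorithm can be correct only if $|Z|=1$ at the end. Initially $|Z|=(K+1)^n$, and the inequality follows. $\square$

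**4.2. An application and limitations.** Zambelli [20] reduces mixed-integer dual network problems with $k$ integer variables to minimizing an L-convex function over a box of radius $k$. An evaluation is one minimum-cost flow computation, and his algorithm uses $\mathrm O(k^4\log^2k)$ of them. The difference constraints describing the domain can be obtained by shortest path computations, so separation calls are available. For instances that have an optimum, Theorem 2.7 lowers the number of flow computations to $\mathrm O(k^2\log k)$.

Our operation counts assume exact real arithmetic, as do those of [7], and we have not analyzed bit complexity. They use fast matrix multiplication, although the evaluation counts do not. The constants are large, and we make no claim about practical speed. Finally, Proposition 4.1 leaves open whether an algorithm that avoids evaluating whole chains can use substantially fewer than $n^2\log D$ evaluations.
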